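# Maximal chaos and arbitrary dynamics in high order neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel dynamics of the Truncated model, a Hopfield network with a fourth order correction of weight $\varepsilon>0$, is studied for $P$ condensed patterns. At zero load we prove that an invariant set on which the overlap map expands in all directions has entropy at most $\ln(3^P-2P)$. Independent patterns attain this bound when $\varepsilon>4$ and the temperature is below $c(\varepsilon)P^{-2}$. For orthogonal patterns the entropy of such a set is at most $\ln2$ if $\varepsilon\le1$, and can be proportional to $P$ at low temperature if $\varepsilon>1$. These sets are repellers. We also show that, for every $\varepsilon>0$, temperature $T>0$ and load $\alpha\ge0$, a large, specially designed set of nearly orthogonal patterns makes the overlap map approximate any given smooth map on a ball, in coordinates that alternate with period three. This yields attractors with arbitrarily many positive Lyapunov exponents. At $\alpha=0$ the overlap map is that of the fully connected network with symmetric synapses.

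## 1. INTRODUCTION

Threshold or sigmoidal neurons with symmetric pairwise synapses behave simply under parallel updating: a Lyapunov function leaves only fixed points and cycles of period two [1]. Richer dynamics is usually obtained by giving up the symmetry. Asymmetric networks can generate any structurally stable dynamics [2], and nonreciprocal associative memories can store chaotic attractors [3].

High order synapses offer another route [4]. Lemke, Arenzon and Tamarit [5] (hereafter LAT) considered an asymmetrically diluted version of the Truncated model [6]. They obtained the evolution equations for one and for two condensed patterns, and found chaos numerically when the weight $\varepsilon$ of the fourth order term exceeds 1. With two patterns they found cyclic or chaotic orbits even at zero load and zero correlation. They attributed this behavior to the asymmetry of the synapses and to the dominance of the fourth order term. Marro, Torres and Cortes [7] later observed chaos, also numerically, in a fully connected automaton with a closely related local field and up to 50 patterns. We know of no rigorous result on how complex the dynamics of either model can become as the number of patterns grows.

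Here we ask how far the chaos found by LAT can be pushed, and give two answers.

Theorem 1 concerns zero load. It determines the largest possible entropy of an invariant set that expands in all $P$ directions. The value is $\ln(3^P-2P)$, and ordinary independent patterns reach it for $\varepsilon>4$ at low temperature. Among orthogonal patterns, $\varepsilon=1$ is exactly the point beyond which this entropy can be extensive.

Theorem 2 allows the patterns to be designed. At any point of the phase diagram with $\varepsilon>0$ and $T>0$, the choice of patterns alone makes the overlap map approximate any smooth map on a ball, up to a cycle of period three. Under parallel updating, chaos therefore needs neither asymmetry nor $\varepsilon>1$.

Two ideas are borrowed. The lower bounds in Theorem 1 use the anti-integrable limit of Aubry and Abramovici [8]; related repellers occur in networks with strong self-feedback [9]. Theorem 2 uses a clock to switch parts of a symmetric network on and off, as in the work of Orponen, Šíma and Antti-Poika [10]. There the clock is external or eventually stops, and the couplings can be chosen freely. Here the clock runs forever and all couplings come from the fixed learning rule.

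Section 2 defines the model. Section 3 establishes the properties of the overlap map that we need, section 4 states and proves the results, and section 5 discusses them.

## 2. THE TRUNCATED MODEL

Consider $N$ neurons $S_i=\pm1$ and $P$ patterns $\xi_i^\mu=\pm1$, with overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu S_i$. The energy of the fourth order Truncated model is $-NG(m)$, where

$$G(m)=\frac12\sum_\mu m_\mu^2-\frac\varepsilon2\sum_{\mu<\nu}m_\mu^2m_\nu^2 .$$

The local field on neuron $i$, self-couplings included, is $\sum_\mu\xi_i^\mu h_\mu(m)$ with $h=\nabla G$. Writing $\rho=1-\varepsilon|m|^2$, we have

$$h_\mu=\rho\,m_\mu+\varepsilon m_\mu^3,\qquad Dh=\rho I+3\varepsilon\,\mathrm{diag}(m_\mu^2)-2\varepsilon\,mm^{\top}.\tag{1}$$

A set of patterns is described by the law $\pi$ of the column $\xi=(\xi_i^1,\dots,\xi_i^P)$ at a random site $i$. Averages are written $\langle\cdot\rangle$, and $\kappa_{\mu\nu}=\langle\xi^\mu\xi^\nu\rangle$. The patterns are *unbiased* if $\langle\xi\rangle=0$, *orthogonal* if $\kappa=I$, and *independent* if $\pi$ is the uniform law $\pi_0$ on $\{\pm1\}^P$.

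We study the overlap map $m(t+1)=F(m(t))$ given by

$$F(m)=\Big\langle\xi\,\tanh\beta\big[\xi\cdot h(m)+\sqrt\alpha\,\rho Z\big]\Big\rangle ,\tag{2}$$

where $\beta=1/T<\infty$ and $Z$ is an independent standard Gaussian variable. For $P=1$ and $P=2$ these are the equations of LAT. When $\alpha>0$, $P$ counts only the condensed patterns, and we take (2) as the definition of the dynamics.

At $\alpha=0$, eq. (2) describes the fully connected symmetric network. Under parallel heat bath updating the new spins are conditionally independent, and the conditional mean of $m(t+1)$ is $F(m(t))$. Hoeffding's inequality gives

$$\mathrm{Prob}\big(|m_\mu(t+1)-F_\mu(m(t))|>\delta\big)\le2e^{-N\delta^2/2}.\tag{3}$$

We need two definitions. Throughout, vector norms are Euclidean and derivatives are measured in operator norm.

An **expanding set** is a nonempty compact set $\Lambda$ with $F(\Lambda)\subset\Lambda$ such that, for some $n$, $|DF^n(m)u|\ge2|u|$ for all $m\in\Lambda$ and $u\in\mathbb R^P$. We write $\mathcal E(F)$ for the supremum of the topological entropies of $F$ on its expanding sets, and set $\mathcal E(F)=0$ if there are none. It is a lower bound for the topological entropy of $F$.

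Fix an integer $r\ge1$. Let $B^d$ be the closed unit ball of $\mathbb R^d$, and let $g:\mathbb R^d\to\mathbb R^d$ be smooth. A map $F$ of $\mathbb R^P$ **imitates $g$ with error $\delta$** if there are affine bijections $\Theta_t:\mathbb R^d\times\mathbb R^{P-d}\to\mathbb R^P$, $t\in\mathbb Z/3$, such that the three boxes $\Theta_t(B^d\times B^{P-d})$ are disjoint and

$$\big\|\Theta_{t+1}^{-1}\circ F\circ\Theta_t(u,y)-(g(u),0)\big\|_{C^r(B^d\times B^{P-d})}<\delta\quad\text{for each }t.\tag{4}$$

The $C^r$ norm is the maximum of the sup norms of the derivatives of order at most $r$. Thus one step of $F$ performs one step of $g$ and contracts all other directions. Property (4) survives small $C^r$ perturbations of $F$.

## 3. THE OVERLAP MAP

Throughout this section $\varepsilon>0$. At zero load the map factors as

$$F=\Psi\circ(\beta h),\qquad\Psi=\nabla\Phi,\qquad\Phi(y)=\langle\ln\cosh\xi\cdot y\rangle .\tag{5}$$

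If $\kappa$ is singular, so is $DF$ at every point, and there is no expanding set. Otherwise $D\Psi$ is positive definite, so $\Psi$ is a diffeomorphism onto its image.

### 3.1 Preimages

Call a preimage *regular* if the derivative is invertible there. The following bound is of a standard kind.

**Lemma 1.** *Let $\Omega$ be an open set containing $F(\mathbb R^P)$. If every point has at most $D\ge1$ regular preimages in $\Omega$, then $\mathcal E(F)\le\ln D$.*

*Proof.* Let $\Lambda$ be expanding, with $n$ as in the definition, and put $f=F^n$. Replacing $\Lambda$ by $F(\Lambda)$ does not change the entropy, so assume $\Lambda\subset\Omega$.

By compactness and the inverse function theorem, the following holds for all small $\Delta$. For each $m\in\Lambda$, an inverse branch of $f$ maps the ball $B(f(m),\Delta)$ into $B(m,\Delta)\subset\Omega$.

Cover $\Lambda$ by $n_\Delta$ balls $B(c_i,\Delta)$. Given $m\in\Lambda$ and $\ell$, choose $c_i$ within $\Delta$ of $f^\ell(m)$ and pull it back along the orbit of $m$. This gives a regular preimage of $c_i$ under $f^\ell$ whose orbit stays within $\Delta$ of that of $m$ for $\ell$ steps. Distinct points of an $(\ell,2\Delta)$-separated set give distinct preimages, so such a set has at most $n_\Delta D^{n\ell}$ points. Hence $f$ has entropy at most $n\ln D$ on $\Lambda$. ∎

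**Lemma 2.** *For every $y\in\mathbb R^P$, the equation $h(m)=y$ has at most $3^P-2P$ solutions. At most two real solutions have $\rho>0$.*

*Proof.* In complex projective space the equations read

$$m_\mu\Big(m_0^2-\varepsilon\sum_{\nu\ne0,\mu}m_\nu^2\Big)=y_\mu m_0^3,\qquad\mu=1,\dots,P.$$

Consider a solution with $m_0=0$ and $k$ nonzero coordinates. Each of these satisfies $m_\mu^2=\sum_\nu m_\nu^2$, which forces $k=1$. So the solutions at infinity are the $P$ coordinate points.

Near the first of them set $m_1=1$. By the implicit function theorem, the equations with $\mu\ge2$ determine $m_\mu=O(m_0^3)$. The first equation becomes $m_0^2+O(m_0^3)=0$. Each point at infinity is therefore isolated and has multiplicity two.

A component of positive dimension would meet the hyperplane at infinity, so there is none. Bézout's theorem leaves exactly $3^P-2P$ finite solutions, counted with multiplicity.

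Now let $m$ be real with $\rho>0$. If $y=0$, then $m=0$. Otherwise note that $\rho$ determines $m$, because $\rho m_\mu+\varepsilon m_\mu^3$ is increasing in $m_\mu$. When $y_\mu\neq0$, the square $x_\mu=m_\mu^2$ satisfies

$$\rho=|y_\mu|x_\mu^{-1/2}-\varepsilon x_\mu .$$

The right side is decreasing and strictly convex, so its inverse $x_\mu(\rho)$ is strictly convex. When $y_\mu=0$ we have $x_\mu=0$. The equation $\rho+\varepsilon\sum_\mu x_\mu(\rho)=1$ thus has at most two roots. ∎

### 3.2 Zeros of the field

At $y=0$ all $3^P-2P$ solutions are real. They are the origin and the mixtures

$$a=\frac{\sigma}{\sqrt{\varepsilon(k-1)}},\qquad\sigma\in\{0,\pm1\}^P\text{ with }k\ge2\text{ nonzero entries}.\tag{6}$$

By (1), $Dh(0)=I$. At a mixture, the symmetric matrix $Dh(a)$ has eigenvalue $-2$ along $a$, eigenvalue $2/(k-1)$ on the vectors orthogonal to $a$ within its support, and eigenvalue $-1/(k-1)$ off the support. Hence every zero satisfies

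$$|a|^2\le2/\varepsilon,\qquad\|Dh(a)^{-1}\|\le P.\tag{7}$$

Distinct zeros are at least $(\varepsilon P)^{-1/2}$ apart.

Introduce the convex set

$$\mathcal M=\{m:\ m\cdot y\le\langle|\xi\cdot y|\rangle\text{ for all }y\}.$$

It contains $\langle\xi\,s(\xi)\rangle$ for every function $s$ with $|s|\le1$. We shall use Khintchine's inequality with Szarek's constant [11]: under $\pi_0$,

$$\langle|\xi\cdot y|\rangle\ge|y|/\sqrt2 .\tag{8}$$

**Lemma 3.** *Let $\alpha=0$, $0<\gamma\le1$ and $0<\lambda<1$. There is $c=c(\varepsilon,\gamma,\lambda)>0$ with the following property. Suppose that $\pi\ge\gamma\pi_0$, that $A$ is a nonempty set of zeros of $h$ lying in $\lambda\mathcal M$, and that $T\le cP^{-2}$. Then $F$ has an expanding set on which it is conjugate to the full one-sided shift with alphabet $A$.*

*Proof.* We first invert $\Psi$. Put $\Delta_0=(1-\lambda)\gamma/(2\sqrt2)$, and let $m$ be within $\Delta_0$ of $\lambda\mathcal M$. By (8),

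$$\Phi(y)-m\cdot y\ \ge\ (1-\lambda)\langle|\xi\cdot y|\rangle-\Delta_0|y|-\ln2\ \ge\ \Delta_0|y|-\ln2 .$$

The left side vanishes at $y=0$. It therefore has a minimizer with $|y|\le Y=1/\Delta_0$, and this minimizer is $\Psi^{-1}(m)$.

Under $\pi_0$, a unit vector $u$ has $\langle(u\cdot\xi)^4\rangle\le3$, and the event $|\xi\cdot y|>4Y$ has probability at most $1/16$. The Cauchy–Schwarz inequality gives

$$u\cdot D\Psi(y)u\ \ge\ \gamma\,(1-\sqrt3/4)\,\mathrm{sech}^2(4Y)=:\gamma_1 .$$

Thus $|\Psi^{-1}|\le Y$ and $\|D\Psi^{-1}\|\le1/\gamma_1$ within distance $\Delta_0$ of $A$.

Next we invert $h$. By (1), $Dh$ is Lipschitz on the ball of radius $1+\sqrt{2/\varepsilon}$, with a constant independent of $P$. Choose $c_1=c_1(\varepsilon,\gamma,\lambda)\le\Delta_0$ so small that the closed balls $B_a$ of radius $c_1/P$ about the zeros are disjoint, and $\|Dh-Dh(a)\|\le1/(2P)$ on $B_a$.

For $|y|\le c_1/(2P^2)$, eq. (7) shows that $m\mapsto m-Dh(a)^{-1}(h(m)-y)$ is a contraction of $B_a$ into itself. Its fixed point defines an inverse branch $h_a^{-1}(y)$ with Lipschitz constant $2P$.

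Take $c=\min\{c_1/(2Y),\gamma_1/4\}$. For all $a,b\in A$, the map

$$\phi_a(m)=h_a^{-1}\big(T\,\Psi^{-1}(m)\big)$$

sends $B_b$ into $B_a$, has derivative of norm at most $1/2$, and satisfies $F\circ\phi_a=\mathrm{id}$.

For any sequence $a_0,a_1,\dots$ in $A$, the nested sets $\phi_{a_0}\circ\dots\circ\phi_{a_{n-1}}(B_{a_n})$ shrink to one point, whose orbit visits $B_{a_0},B_{a_1},\dots$ in turn. This correspondence is continuous and injective, and it conjugates the shift to $F$. On its image $\|DF^{-1}\|\le1/2$. ∎

### 3.3 Families of correlated patterns

Now let $\alpha\ge0$ be arbitrary. The next lemma allows us to replace binary columns by real vectors and to discard the term $\varepsilon m_\mu^3$. For a random vector $v\in\mathbb R^n$ with finitely many values, and $\rho=1-\varepsilon|x|^2$, define

$$f(x)=\big\langle v\tanh\beta\rho(v\cdot x+\sqrt\alpha Z)\big\rangle,\qquad\chi(x)=\beta\rho\,\big\langle\mathrm{sech}^2\beta\rho(v\cdot x+\sqrt\alpha Z)\big\rangle .\tag{9}$$

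**Lemma 4.** *Suppose that the values of $v$ are rational, that $f$ imitates $g$ with error $\delta$ in charts $\Theta_t$, and that $\|\chi\circ\Theta_t\|_{C^r}<\delta$ for each $t$. Then there are unbiased patterns, with $|\kappa_{\mu\nu}|<\delta$ for $\mu\ne\nu$, for which $F$ imitates $g$ with error $(r+2)\delta$. They are orthogonal if $\langle vv^\top\rangle=I$.*

*Proof.* Take $R$ to be a large even square such that every $\sqrt R\,v_j$ is an even integer of modulus at most $R$. We use $P=nR$ patterns, in $n$ families of size $R$. Given $v$, let the families be independent, with family $j$ uniform among the sign vectors of sum $\sqrt R\,v_j$. Multiplying the whole column by an independent random sign makes the patterns unbiased. It changes neither $F$ nor $\kappa$, so we ignore it below.

Two distinct patterns of family $j$ have overlap $(\langle v_j^2\rangle-1)/(R-1)$. Patterns from families $j\ne l$ have overlap $\langle v_jv_l\rangle/R$. This proves the claims about $\kappa$.

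Write $m=\iota x+y$, where $\iota x$ equals $x_j/\sqrt R$ throughout family $j$, and $y$ sums to zero in each family. At $y=0$,

$$\xi\cdot h=\sum_jv_j\big(\rho x_j+\varepsilon x_j^3/R\big),$$

which depends on $\xi$ only through $v$. Since $\langle\xi\,|\,v\rangle=\iota v$, it follows that $F(\iota x)=\iota f_R(x)$, where $f_R\to f$ in $C^r$ on compact sets as $R\to\infty$.

Let $y$ be supported in family $j$ and have zero sum. At $m=\iota x$,

$$D\rho\;y=0,\qquad Dh\;y=\Big(\rho+\frac{3\varepsilon x_j^2}R\Big)y,\qquad\langle\xi\,(\xi\cdot y)\,|\,v\rangle=\frac{R-v_j^2}{R-1}\,y .$$

Consequently $DF(\iota x)y=\chi_{R,j}(x)\,y$, where the scalar $\chi_{R,j}$ tends to $\chi$ in $C^r$ on compact sets.

Fix $R$ so large that $f_R$ and all $\chi_{R,j}$ satisfy the strict bounds assumed for $f$ and $\chi$. Extend each chart by the coordinate $\tilde y=y/\tau$. As $\tau\to0$, Taylor's formula shows that $F$ converges in $C^r$, for $|\tilde y|\le1$, to

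$$(x,\tilde y)\mapsto\big(f_R(x),\ (\chi_{R,j}(x)\,\tilde y^{(j)})_{j\le n}\big),$$

where $\tilde y^{(j)}$ is the part of $\tilde y$ in family $j$. By Leibniz's rule, the second component has $C^r$ norm less than $(r+1)\delta$ in the charts. A small $\tau$ therefore gives (4). ∎

## 4. RESULTS

### 4.1 Entropy at zero load

**Theorem 1.** *Let $\alpha=0$, $\varepsilon>0$, $T>0$ and $P\ge2$. The constants $c,c'>0$ below depend only on $\varepsilon$.*

*(a) For any patterns, $\mathcal E(F)\le\ln(3^P-2P)$.*

*(b) For independent patterns, $\varepsilon>4$ and $T\le cP^{-2}$, equality holds. It is attained by a full shift on $3^P-2P$ symbols.*

*(c) For independent patterns, $\varepsilon>\pi/2$ and $T\le cP^{-2}$, we have $\mathcal E(F)=P\ln3-o(1)$ as $P\to\infty$.*

*(d) For orthogonal patterns and $\varepsilon\le1$, we have $\mathcal E(F)\le\ln2$. For every $\varepsilon>1$ and all large $P$, there are unbiased orthogonal patterns with $\mathcal E(F)\ge c'P$ whenever $T\le cP^{-2}$.*

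*Proof.* We may assume that $\Psi$ is injective. By (5), the preimages of a point then solve $h(m)=y$ for a single $y$. Lemmas 1 and 2 give (a).

For orthogonal patterns and a unit vector $u$, we have $u\cdot F<\langle|u\cdot\xi|\rangle\le1$. So $\Omega$ can be taken to be the open unit ball. If $\varepsilon\le1$, then $\rho>0$ on $\Omega$, and the same lemmas give the first half of (d).

For independent patterns put $e_k=\langle|\xi^1+\dots+\xi^k|\rangle/\sqrt k$. With $\sigma$ as in (6), symmetry gives

$$\langle\xi\,\mathrm{sgn}(\sigma\cdot\xi)\rangle=e_k\,\sigma/\sqrt k .$$

The zero (6) therefore lies in $\lambda_k\mathcal M$, where

$$\lambda_k^2=\frac{k}{\varepsilon(k-1)e_k^2}.$$

By (8), $e_k^2\ge1/2$, so $\lambda_k^2\le4/\varepsilon$ for all $k\ge2$. If $\varepsilon>4$, Lemma 3 applies to the set of all zeros. This proves (b).

By the central limit theorem $e_k^2\to2/\pi$. If $\varepsilon>\pi/2$, there are therefore $k_0\ge2$ and $\lambda<1$, depending only on $\varepsilon$, with $\lambda_k\le\lambda$ for $k\ge k_0$. Lemma 3 then applies to at least $3^P-(2P+1)^{k_0}$ zeros. Together with (a), this proves (c).

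Finally let $\varepsilon>1$, and choose $\lambda,\gamma\in(0,1)$ with $\lambda(1-\gamma)\sqrt\varepsilon>1$. Let $\pi_1$ be a law invariant under permutations and under $\xi\to-\xi$, for which $|\sum_\mu\xi^\mu|$ stays within 2 of $\sqrt P$ and has mean square $P$. Such a law is obtained by mixing two consecutive possible values of this modulus. It is orthogonal, and hence so is $(1-\gamma)\pi_1+\gamma\pi_0$, which we take as the law of the patterns.

Write $\mathbf 1=(1,\dots,1)$. Under $\pi_1$ we have $\langle\xi\,\mathrm{sgn}(\mathbf 1\cdot\xi)\rangle=\theta\mathbf 1$ with $\theta\ge(\sqrt P-2)/P$. By (8), $\mathcal M$ contains every point within $\gamma/\sqrt2$ of the segment from $0$ to $(1-\gamma)\theta\mathbf 1$. For large $P$, the set $\lambda\mathcal M$ thus contains the ball of radius $\lambda\gamma/\sqrt2$ about the zero $\mathbf 1/\sqrt{\varepsilon(P-1)}$.

Reversing $j$ signs of this zero gives another zero, at distance $2\sqrt{j/(\varepsilon(P-1))}$. We may therefore reverse any subset of the first $\lfloor\lambda^2\gamma^2(P-1)/8\rfloor$ signs and remain in the ball. Lemma 3 completes (d). ∎

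For $P=2$, part (b) proves topological chaos, with entropy at least $\ln5$, in the case $\alpha=\kappa_{12}=0$ noticed by LAT. It holds for $\varepsilon>4$ and small $T$.

### 4.2 Attractors for correlated patterns

**Theorem 2.** *Let $g:\mathbb R^d\to\mathbb R^d$ be smooth, $r\ge1$ and $\delta>0$.*

*(a) For every $\varepsilon>0$, $T>0$ and $\alpha\ge0$, there are finitely many unbiased patterns, with $|\kappa_{\mu\nu}|<\delta$ for $\mu\neq\nu$, for which the map (2) imitates $g$ with error $\delta$.*

*(b) If $\varepsilon>1$, $\alpha=0$ and $T$ is small enough, depending on $g,r,\delta,\varepsilon$, the patterns can be taken exactly orthogonal.*

*Proof.* We build an auxiliary map that imitates $g$, realize it in the form (9), and apply Lemma 4. Each parameter is chosen after the preceding ones have been fixed, and each error can be made as small as we wish.

**Step 1: a clock.** Let $\varphi(z)=\tanh[Kz(1-z^2)]$. Its critical point in $(0,1)$ is $z_0=1/\sqrt3$. Put $z_t=\varphi^t(z_0)$.

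For $K=2$, $\varphi$ is decreasing on $[z_0,0.65]$ and maps this interval into $[0.63,0.65]$, so $z_3>z_0$. As $K\to\infty$,

$$z_3\le Kz_2\le K^2(1-z_1^2)\le4K^2e^{-4K/\sqrt{27}}\to0 .$$

Fix $K>2$ with $z_3=z_0$. Since $z_1>z_0$, the points $z_0,z_1,z_2\in(0,1)$ are distinct. They form a cycle with $\varphi'(z_0)=0$. Put $b_t=1-z_t^2$.

**Step 2: the auxiliary map.** By Hornik's theorem [12], linear combinations of the functions $\tanh(p\cdot u+\theta)$ approximate any smooth function in $C^r(B^d)$. Choose $p_j,q_j\in\mathbb R^d$ and $\theta_j\in\mathbb R$ so that

$$\tilde g(u)=\sum_jq_j\tanh(p_j\cdot u+\theta_j)$$

is close to $g$.

Let $U=(U_0,U_1,U_2)\in(\mathbb R^d)^3$ consist of three registers, indexed modulo 3. Let $\omega_{tj}\in(\mathbb R^d)^3$ have $p_j/b_t$ in register $t$, $q_j$ in register $t+1$, and $0$ in register $t+2$. Put $\theta_{tj}=\theta_j/b_t$, and consider

$$z'=\varphi(z),\qquad U'=\frac12\sum_{t,j,\pm}\omega_{tj}\tanh\Big\{(1-z^2)\big[\omega_{tj}\cdot U+\theta_{tj}\pm L(z-z_t)\big]\Big\}.\tag{10}$$

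Set $z=z_t$ and let $L\to\infty$. For $t'\ne t$, the two terms with indices $(t',j,\pm)$ saturate with opposite signs and cancel. So $U'$ converges, in $C^r$ on compact sets of $U$, to

$$\sum_j\omega_{tj}\tanh\big(p_j\cdot U_t+b_t\,q_j\cdot U_{t+1}+\theta_j\big).\tag{11}$$

Define chart $t$ on the registers by

$$U_t=u,\qquad U_{t+1}=\tau y_1,\qquad U_{t+2}=y_2/\tau .$$

In chart $t+1$ the new coordinates are $u'=U'_{t+1}$, $y_1'=U'_{t+2}/\tau$ and $y_2'=\tau U'_t$. The map (11) neither reads nor writes register $t+2$. Hence, in $C^r$,

$$u'=\tilde g(u)+O(\tau),\qquad y_1'=0,\qquad y_2'=O(\tau).$$

Fix $\tau$ small, and then $L$ large.

Complete the charts by $z=z_t+\zeta_ty_3$, where $(\zeta_0,\zeta_1,\zeta_2)=(\zeta^3,\zeta^5,\zeta^4)$. Because $\varphi'(z_0)=0$, each of the three steps gives $y_3'=O(\zeta)$ in $C^r$. The dependence of $U'$ on $y_3$ also vanishes as $\zeta\to0$.

For small $\zeta$, the map (10) therefore imitates $g$ with arbitrarily small error, on three disjoint boxes contained in $\{|z|<1\}$.

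**Step 3: realization in the form (9).** Take $n=3d+2$ and rescale by $X=\sqrt\varepsilon\,x$ and $V=\beta v/\sqrt\varepsilon$. We list the nonzero values of $V$ together with weights $w$. Each value has probability $\beta w/\varepsilon$, and $V=0$ takes the remaining probability. Then $f$ becomes

$$X'=\sum wV\,\big\langle\tanh\rho(V\cdot X+\beta\sqrt\alpha Z)\big\rangle,\qquad\rho=1-|X|^2 .\tag{12}$$

Let $\eta$ be small, and let $\nu$ be of order $\eta^{-5/2}$. The values are the following.

| type | $V$ | $w$ |
|---|---|---|
| anchor | $(\nu,\ 0,\ 0)$ | $\sqrt{1-\eta^2}/\nu$ |
| clock | $(0,\ K\eta^{-3},\ 0)$ | $\eta^4/K$ |
| gate $(t,j,\pm)$ | $\big(\eta^{-2}(\theta_{tj}\mp Lz_t),\ \pm L\eta^{-3},\ \eta^{-4}\omega_{tj}\big)$ | $\eta^6/2$ |

Use coordinates $(s,z,U)$ defined by

$$X=\big(\sqrt{1-\eta^2}+\eta^3s,\ \ \eta z,\ \ \eta^2U\big),$$

with $|s|\le1$ and $(z,U)$ in the boxes of Step 2. All estimates below are in $C^r$ in these coordinates, as $\eta\to0$. We have

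$$\rho=\eta^2\,[\,1-z^2+O(\eta)\,],$$

and $1-z^2$ is bounded away from zero. The coefficient $\beta\sqrt\alpha\rho$ of $Z$ is $O(\eta^2)$ in case (a) and zero in case (b). The three types contribute to (12) as follows.

- For the anchor, $\rho V\cdot X$ is positive and of order $\eta^{-1/2}$. The function $1-\tanh x$ and each of its derivatives are bounded by a constant times $e^{-2x}$. The anchor therefore contributes $(\sqrt{1-\eta^2},0,0)$, up to an error smaller than any power of $\eta$.

- For the clock, $\rho V\cdot X=Kz(1-z^2)+O(\eta)$ and $wV=(0,\eta,0)$.

- For a gate, $\rho V\cdot X$ is the corresponding argument in (10) plus $O(\eta)$, and $wV=\big(O(\eta^4),\,O(\eta^3),\,\eta^2\omega_{tj}/2\big)$.

Hence $s'=O(\eta)$, and $(z',U')$ is given by (10) up to $O(\eta)$. Adding $s$ to the contracted coordinates, we see that $f$ imitates $g$.

**Step 4: part (a).** Here $\beta$ and $\alpha$ are fixed, and we take $\nu=\eta^{-5/2}$. The listed values have total probability tending to zero, so the law of $v$ is well defined for small $\eta$. The estimates of Step 3 show that $\chi=O(\eta^2)$. Fix $\eta$ small, move the values of $v$ slightly to make them rational, and apply Lemma 4.

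**Step 5: part (b).** Put $\eta=T^{2/5}$, so that $\beta=\eta^{-5/2}$, and choose

$$\nu=\frac{\beta\sqrt{1-\eta^2}}{\varepsilon(1-\eta)}.$$

The anchor now has probability $1-\eta$. The clock and the gates have total probability $O(\eta^{3/2})$, so $v=0$ keeps a positive probability.

The contribution of the anchor to $\chi$ is smaller than any power of $\eta$. The other values have total probability $\eta$, while $\beta\rho=O(\eta^{-1/2})$. Thus $\chi=O(\eta^{1/2})$.

It remains to arrange $\langle vv^\top\rangle=I$. Let $e$ be the first coordinate vector. From the table,

$$\langle vv^\top\rangle=\beta^{-1}\sum wVV^\top\ \longrightarrow\ ee^\top/\varepsilon .$$

Since $\varepsilon>1$, the matrix $I-ee^\top/\varepsilon$ is positive definite. The matrices $oo^\top$, with $o$ rational and $o\cdot e\ne0$, generate a convex cone that is dense in the positive semidefinite matrices. So $I-ee^\top/\varepsilon$ is interior to the cone generated by finitely many of them, say $o_io_i^\top$, chosen independently of $\eta$.

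Fix any sufficiently small $\eta$, and make the values of $v$ rational as before. Then

$$I-\langle vv^\top\rangle=\sum_ic_i\,o_io_i^\top,\qquad c_i\ge0 .$$

Also $\rho\,o_i\cdot x$ does not vanish on the boxes, because there $\rho>0$ and $X=e+O(\eta)$.

For a large integer $J$, transfer probability $c_i/J^2$ from $v=0$ to $v=Jo_i$. This makes $\langle vv^\top\rangle=I$ exactly. The new terms saturate as $J\to\infty$, so they change $f$ and $\chi$ by $O(1/J)$ in $C^r$ on the boxes. Lemma 4 finishes the proof. ∎

**Corollary.** *Let $\ell\ge1$ and $\lambda_0>0$. In either setting of Theorem 2, the patterns can be chosen so that there is a nonempty bounded open set $W$, with $F(\overline W)\subset W$, in which every orbit has at least $\ell$ Lyapunov exponents not smaller than $\lambda_0$. Precisely, for some $C>0$, the $\ell$-th largest singular value of $DF^n(m)$ is at least $Ce^{\lambda_0n}$ for all $m\in W$ and all $n$. This persists under small changes of the pattern law and of $\varepsilon$, $T$ and $\alpha$.*

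*Proof.* Take $d=2\ell$ and identify $\mathbb R^d$ with $\mathbb C^\ell$. Let $a=1/(2\sqrt\ell)$, and choose an integer $q\ge1+e^{\lambda_0}$. Let $g$ be smooth, with $g(u)_j=a(u_j/|u_j|)^q$ near the set

$$A=\{u:\ a/2\le|u_j|\le3a/2\text{ for all }j\}.$$

The map $(u,y)\mapsto(g(u),0)$ sends $A\times B^{P-d}$ into its interior, and so does any small perturbation of it. Let $W$ be the union of the images of this interior in the three charts.

Use as coordinates the angles $\vartheta$ of the $u_j$ and the vector $\psi$ formed by the moduli and $y$. For small error, the derivative of each step differs from $\mathrm{diag}(qI,0)$ by at most $1/2$ in norm. A tangent vector with $|\dot\psi|\le|\dot\vartheta|$ is then mapped to one with

$$|\dot\vartheta'|\ge(q-1)|\dot\vartheta|,\qquad|\dot\psi'|\le|\dot\vartheta|\le|\dot\vartheta'| .$$

So all vectors of the $\ell$-dimensional space $\dot\psi=0$ grow at least like $(q-1)^n$. The estimates used survive small $C^1$ perturbations of $F$. ∎

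In particular $W$ contains no stable cycle, for an open set of parameters. At $\alpha=0$, eq. (3) shows that a large fully connected network started in $W$ stays there, with high probability, for a time exponential in $N$.

Some restriction on $\varepsilon$ is necessary, as the usual Lyapunov argument [1] shows.

**Proposition.** *If $\alpha=0$, $\varepsilon\ge0$ and $3\varepsilon\|\kappa\|<1$, then $|m(t+1)-m(t)|\to0$ along every orbit.*

*Proof.* After one step $|m|^2\le\|\kappa\|$. On this ball, (1) gives $Dh\ge bI$ with $b=1-3\varepsilon\|\kappa\|>0$. For $t\ge1$ put

$$y_t=\beta h(m(t-1)),\qquad\mathcal L_t=m(t)\cdot y_t-\Phi(y_t)-\beta G(m(t)).$$

The strong convexity of $G$ gives

$$\mathcal L_t-\mathcal L_{t+1}\ge\big[\Phi(y_{t+1})-\Phi(y_t)-m(t)\cdot(y_{t+1}-y_t)\big]+\frac{\beta b}2\,|m(t+1)-m(t)|^2 .$$

The bracket is nonnegative, because $\Phi$ is convex and $m(t)=\nabla\Phi(y_t)$. Since $\mathcal L_t$ is bounded, the claim follows. ∎

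Imitating even $g=0$ with small error produces orbits that cycle through three disjoint compact boxes. So at zero load Theorem 2(a) fails for $\varepsilon=0$, and its patterns cannot be exactly orthogonal for $\varepsilon<1/3$.

## 5. CONCLUSIONS

The chaos observed by LAT with one or two patterns is the low dimensional end of a much larger phenomenon. At zero load and low temperature, independent patterns with $\varepsilon>4$ produce an expanding set whose entropy is as large as the algebraic degree of the local field permits. Every sequence of the mixtures (6) is followed closely by an orbit. With designed patterns, an arbitrarily small $\varepsilon>0$ suffices to approximate any smooth map on a ball, at any positive temperature.

Both effects come from the factor $\rho=1-\varepsilon|m|^2$. In LAT its vanishing cancels the crosstalk noise. In Theorem 1 it balances the cubic term and creates exponentially many zeros of the field. In Theorem 2 it is held near zero and its small oscillations serve as a clock. The cubic term plays no role in that construction, so Theorem 2 at $\alpha=0$ also holds for the field $h=\rho m$ of ref. [7].

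The results have limits. The sets in Theorem 1 are repellers, so they do not describe the long time behavior of typical initial states, and the upper bounds apply only to expanding sets. The patterns in Theorem 2 are numerous and have carefully arranged higher order correlations, and the trapping regions are small.

We do not know whether independent patterns give attractors with a number of positive Lyapunov exponents proportional to $P$. Nor do we know the smallest weight at which orthogonal patterns can imitate every smooth map at zero load. The results above place it between $1/3$ and $1$.
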